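# Random matrix models with polynomial and log-singular confinement: a finite-$N$ sine law, uniform in the couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple orthogonal polynomial ensembles of $N$ levels whose $r$ weights satisfy a Pearson equation of degree at most $d$. The class contains Hermitian one-matrix models with polynomial and log-singular confinement, the same models with an external source having $r$ distinct eigenvalues, and two-matrix models with polynomial potentials. The couplings are only required to define a probability distribution. We prove that there is a set $S$ of at most $C$ points such that, near any other point $x$, the two-point kernel is conjugate to the sine kernel of an algebraic density, up to an error $C/\operatorname{dist}(x,S)$. The constant depends only on $r$ and $d$, and the order of the error is optimal. On average, all but $O(\varepsilon^{-1}\log N)$ levels lie where the sine law holds with accuracy $\varepsilon$. For one-matrix models this improves to $O(\varepsilon^{-1})$, and the density is given by a finite-$N$ form of Dyson's formula. The proof combines the exact differential equation of the fictitious fermions with the positivity of the joint distribution.

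## 1. Introduction and basic relations

Many Hermitian matrix models lead to a joint distribution of eigenvalues of the form

$$
p(x_1,\dots,x_N)=\frac1Z\prod_{j<k}(x_k-x_j)\,\det[\varphi_j(x_k)]_{j,k=1}^N, \tag{1}
$$

known as a multiple orthogonal polynomial ensemble [2]. Here $\varphi_1,\dots,\varphi_N$ are the functions $x^kw_j(x)$ with $1\le j\le r$ and $0\le k<n_j$, where $n_j\ge1$. The weights $w_j$ are real and have absolutely convergent moments. We always assume that $Z\ne0$ and that $p$ is a probability density.

We say that the ensemble has *type $(r,d)$* if the weights satisfy, in the sense of distributions, a Pearson equation

$$
(\sigma w_j)'=\sum_k w_kB_{kj},\qquad \deg\sigma\le d,\qquad \deg B_{kj}\le d+n_k-n_j, \tag{2}
$$

with real polynomials $\sigma\ne0$ and $B_{kj}$. The zero polynomial has degree $-\infty$.

For examples, take a real polynomial $V$ and finitely many real points $a$, and put

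$$
w(x)=e^{-V(x)}\prod_a|x-a|^{2\alpha_a},\qquad \alpha_a>-\tfrac12,\qquad \sigma(x)=\prod_a(x-a). \tag{3}
$$

Jumps and hard walls at the points $a$ are allowed. Whenever their integrals converge, the following models have type $(r,d)$ with $d=\deg V+\deg\sigma+2$.

* The one-matrix model, with $r=1$ and $w_1=w$.
* The model with an external source whose distinct eigenvalues $b_j$ have multiplicities $n_j$. Here $w_j=we^{b_jx}$ [3], and $B$ is diagonal.
* The first matrix of a two-matrix model whose second potential $U$ has degree $r+1$, for $N\ge r$. Here $w_j=w(x)\int y^{j-1}e^{xy-U(y)}dy$, and the $n_j$ differ by at most one [4]. Equation (2) follows from $\int(x-U'(y))e^{xy-U(y)}dy=0$.
* The Muttalib–Borodin model with parameter $1/r$, where $w_j=x^{(j-1)/r}w$ on $x>0$.

Kanzieper and Freilikher [1] considered $r=1$ with an even potential, one logarithmic singularity and one spectral interval. They viewed the levels as fictitious fermions and derived, by Shohat's method, an exact differential equation for the wave functions. From its large-$N$ form they argued that correlations are stable under regular changes of the potential and are fixed by Dyson's density. Their passage to large $N$ is heuristic and assumes slowly varying recurrence coefficients.

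Rigorous results have since been obtained in the bulk and at regular edges [5–7], and at a logarithmic singularity [8]. Multicritical edges turned out to be governed by Painlevé equations [9, 10], and many other critical regimes have been analysed [11]. For a fixed measure there are necessary and sufficient local conditions [12]. Kernel estimates that are uniform in a neighbourhood of a given regular potential appear in Ref. [13]. For $r\ge2$, steepest descent has been carried out for special families, such as symmetric sources and quartic second potentials [14, 15]. Martínez-Finkelshtein and Silva [16] used the finite-$N$ differential equation to study the limiting density for a general polynomial potential and a source with two eigenvalues, under a boundedness assumption. These results are asymptotic, and concern one model or a family close to a given one.

We show that the exact equation forces the sine law at finite $N$, with constants that do not depend on the couplings. Every ensemble of type $(r,d)$ has a bounded number of exceptional points. At distance $\ell$ from them, on an interval of length comparable to $\ell$, its two-point kernel satisfies

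$$
\left|e^{\gamma(y)-\gamma(x)}K(x,y)-\frac{\sin\left(\pi\int_y^x\nu\right)}{\pi(x-y)}\right|\le\frac{C(r,d)}{\ell}. \tag{4}
$$

Here $\nu$ is an algebraic function of bounded degree, and the factor containing $\gamma$ cancels from all correlation functions. The couplings may depend on $N$ in any way. Intervals may merge or shrink, singularities may collide, and their strengths may be arbitrarily large. The precise statements are Theorems 1–3 in Section 3. Throughout, constants and bounded numbers depend only on $r$ and $d$, unless stated otherwise.

We now collect the basic relations. Let $\Pi f$ be the polynomial of degree less than $N$ for which $f-\Pi f$ is orthogonal to all $\varphi_j$. It is well defined because $\det[\int x^{k-1}\varphi_j]=Z/N!$. The two-point kernel is given by $\Pi f(z)=\int K(z,t)f(t)\,dt$. The correlation functions are $\rho_k=\det[K(x_a,x_b)]_{a,b\le k}$ [2], and $\rho=\rho_1$ is the mean density. With $P(z)=\prod_j(z-x_j)$, put

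$$
R(z,\zeta)=\mathbb E\,\frac{P(z)}{P(\zeta)},\qquad G(z)=\partial_zR(z,\zeta)\big|_{\zeta=z}=\int\frac{\rho(t)\,dt}{z-t}. \tag{5}
$$

For nonreal $\zeta$ and $\zeta_b$ one has the known identities [17, 18]

$$
\frac{R(z,\zeta)}{\zeta-z}=\frac1{\zeta-z}-\int\frac{K(z,t)}{\zeta-t}\,dt, \tag{6}
$$

$$
\det\left[\frac{R(z_a,\zeta_b)}{\zeta_b-z_a}\right]_{a,b\le k}=\det\left[\frac1{\zeta_b-z_a}\right]_{a,b\le k}\;\mathbb E\prod_{a\le k}\frac{P(z_a)}{P(\zeta_a)}. \tag{7}
$$

To derive them, let $c_b(t)=1/(\zeta_b-t)$. Form the determinant whose columns belong to $1,t,\dots,t^{N-1},c_1,\dots,c_k$, and whose rows are the integrals against the $\varphi_j$ and the values at the $z_a$. Subtracting $\Pi c_b$ from $c_b$ gives $(Z/N!)\det[(c_b-\Pi c_b)(z_a)]$. Alternatively, take the integrals outside, symmetrize, and subtract from $c_b$ its Lagrange interpolant at $x_1,\dots,x_N$, which leaves $c_b(t)P(t)/P(\zeta_b)$. This gives $Z/N!$ times the right side of Eq. (7). The case $k=1$ is Eq. (6), and Eq. (7) follows.

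Positivity of $p$ enters through the next lemma. We write $\mathbb H$ for the open upper half-plane.

**Lemma 1.** *For $z,\zeta\in\mathbb H$ one has $R(z,\zeta)\ne0$ and*

$$
|\partial_z\partial_\zeta\log R(z,\zeta)|\le\frac1{4\operatorname{Im}z\operatorname{Im}\zeta}. \tag{8}
$$

*Proof.* Let $Q=P(z)/P(\zeta)$ with $z\ne\zeta$. Equation (7) at the points $z,\bar z$ and $\zeta,\bar\zeta$ reads

$$
|\zeta-\bar z|^2|R(z,\zeta)|^2-|\zeta-z|^2|R(\bar z,\zeta)|^2=4\operatorname{Im}z\operatorname{Im}\zeta\;\mathbb E|Q|^2>0 .
$$

Hence $R\neq0$ and $\mathbb E|Q-R|^2\le|\zeta-z|^2|R|^2/(4\operatorname{Im}z\operatorname{Im}\zeta)$. The confluent case $z_1=z_2$, $\zeta_1=\zeta_2$ of Eq. (7) is

$$
(\zeta-z)^2\,\partial_z\partial_\zeta\log R=-R^{-2}\,\mathbb E(Q-R)^2 .
$$

This proves Eq. (8). On the diagonal $R=1$, and the bound follows by continuity. ∎

## 2. Effective Schrödinger equation

### 2.1 The exact equation

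For $r=1$ the following lemma is the equation of Ref. [1], written as a first-order system. The matrix $Y$ in its proof comes from Ref. [19], and such dual systems are familiar from the two-matrix model [20].

**Lemma 2.** *There is a real $(r+1)\times(r+1)$ matrix $A(z)$, with $\sigma A$ a polynomial of degree at most $d$, such that*

$$
R(z,\zeta)=g(\zeta)^Tf(z),\qquad f'=Af,\qquad g'=-A^Tg. \tag{9}
$$

*Here $f$ is a polynomial vector and $g$ is holomorphic in $\mathbb H$.*

*Proof.* Let $f_0$ be the monic polynomial of degree $N$ orthogonal to all $\varphi_j$. For $1\le a\le r$ let $f_a$ have degree less than $N$ and satisfy $\int f_ax^kw_j=\delta_{aj}\delta_{k,n_j-1}$ for $0\le k<n_j$. Put $Y_{a0}=f_a$ and $Y_{aj}(z)=\int f_a(t)w_j(t)\,dt/(z-t)$. As $z\to\infty$ in a sector about the positive imaginary axis,

$$
Y=(I+O(1/z))\operatorname{diag}(z^N,z^{-n_1},\dots,z^{-n_r}).
$$

Let $\hat w$ be the row vector with entries $\int w_j(t)\,dt/(z-t)$. Then $Y=Y_0H$, where $Y_0$ is a real polynomial matrix and $H=\begin{pmatrix}1&\hat w\\0&I\end{pmatrix}$. Thus $\det Y$ is a polynomial, and it equals $1$.

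Put $\Gamma=(B-\sigma'I)/\sigma$ and $\tilde\Gamma=\operatorname{diag}(0,\Gamma)$. By Eq. (2), $\sigma(\hat w'-\hat w\Gamma)$ is a polynomial. Hence $\sigma(H'-H\tilde\Gamma)$ is a polynomial matrix. Its first column is zero, so right multiplication by $H^{-1}$ leaves it unchanged. For $A=(Y'-Y\tilde\Gamma)Y^{-1}$ it follows that $\sigma A$ is a real polynomial matrix. The behaviour of $Y$ at infinity and the degree bounds in Eq. (2) give $\sigma A=O(z^d)$.

The first row and column of $\tilde\Gamma$ vanish. Therefore the first column $f$ of $Y$ and the first row $g^T$ of $Y^{-1}$ satisfy the two differential equations.

By Eq. (6), $R(t,\zeta)/(\zeta-t)$ is orthogonal to all $\varphi_j$. So the polynomial $R(\cdot,\zeta)$ is orthogonal to $x^kw_j$ for $k\le n_j-2$, and it equals $v^Tf$ for some vector $v$. The same orthogonality and $R(\zeta,\zeta)=1$ give $v^TY(\zeta)=(1,0,\dots,0)$. Hence $v=g(\zeta)$. ∎

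Equation (9) continues $R$ in $\zeta$ from $\mathbb H$ across the real axis, away from the zeros of $\sigma$. We use this continuation from now on.

Put $\mathcal A=\operatorname{diag}(A,-A^T)$, $\mathcal A_0=I$ and $\mathcal A_{k+1}=\mathcal A_k'+\mathcal A_k\mathcal A$. The first linear relation among the $\mathcal A_k$ over $\mathbb C(z)$ gives a scalar equation

$$
Lh=h^{(m)}+a_1h^{(m-1)}+\dots+a_mh=0,\qquad m\le2(r+1)^2. \tag{10}
$$

By Cramer's rule its coefficients are rational of bounded degree. It is satisfied by every component of every solution of either system, and so by $R$ in each variable. This is our effective equation.

### 2.2 The exceptional points

An algebraic function $a(z)$ has *complexity at most $q$* if it satisfies a nontrivial polynomial equation in $(z,a)$ of degree at most $q$. By elimination, bounded complexity is preserved by arithmetic operations, differentiation, the reflection $a^*(z)=\overline{a(\bar z)}$, and solving equations of bounded degree. This holds whatever constants are involved. A nonzero function of bounded complexity has a bounded number of *special points*, meaning the zeros, poles and branch points of its branches.

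**Lemma 3.** *Let $a$ have complexity at most $q$.*

*(i) If $a$ is holomorphic and has no zeros in $|z-z_0|<t$, then $|a'(z_0)|\le C_q|a(z_0)|/t$.*

*(ii) If $a$ is holomorphic in $|z|<2T$, with $T\ge1$, then $\max_{|z|\le T}|a|\le C_qT^q\max_{|z|\le1}|a|$.*

*Proof.* A nonconstant $a$ takes each value at most $q$ times. By Bloch's theorem, the image of $\log a$ contains a disc whose radius is an absolute multiple of $t|a'(z_0)/a(z_0)|$. This radius cannot exceed $\pi q$, which proves (i).

Cartwright's theorem [21, Ch. 2] states that a $q$-valent function $\sum c_kz^k$ in the unit disc is bounded by $C_q(1-|z|)^{-2q}\max_{k\le q}|c_k|$. Applying it to $a(2Tz)$ gives (ii). Such inequalities are studied in Ref. [22]. ∎

We use the classical splitting of singular perturbation theory [23], stopped after a bounded number of steps so that the complexity stays bounded. The *symbol* of an operator of the form (10) is $\xi^m+a_1\xi^{m-1}+\dots+a_m$. There are two operations.

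*Centring.* Define the shift $\lambda=-a_1/m$ and the operator $L^\circ=e^{-\int\lambda}Le^{\int\lambda}$. It has no term of order $m-1$.

*Splitting.* Consider a monic operator of order less than $m$, with coefficient vector $p$. Let $\mathcal R(p)$ be the coefficient vector of the remainder when $L^\circ$ is divided by it on the right. Let $\mathcal R_0(p)$ be the remainder for ordinary division of the symbols. Suppose that the symbol of $L^\circ$ equals $\pi_1\pi_2$, with coprime nonconstant monic factors whose coefficients are algebraic functions. Let $p^0$ be the coefficient vector of $\pi_1$. The derivative $\mathcal R_0'(p^0)$ is multiplication by $-\pi_2$ modulo $\pi_1$, so it is invertible. Set

$$
p^{k+1}=p^k-\mathcal R_0'(p^0)^{-1}\mathcal R(p^k). \tag{11}
$$

Let $L_1$ be the operator with coefficient vector $p^{6m^2}$. Define $L_2$ in the same way from $\pi_2$.

Start from Eq. (10), centre it, split it in every possible way, and repeat with all the pieces. The orders decrease, so this produces a bounded number of operators, with coefficients of bounded complexity. An *exponent* is the sum of the shifts along a chain of operations starting at $L$. Let $\mathcal E$ be the set of all exponents, with all their branches.

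Call a function *listed* if it is a coefficient of $L$, a coefficient of one of the centred operators, or a sum of at most four terms $\pm\lambda$, $\pm\lambda^*$ with $\lambda\in\mathcal E$. Let $S$ consist of the real parts of the zeros of $\sigma$ and of the special points of all nonzero listed functions. If this set is empty, add any real point. Then $S$ has bounded size. The operations commute with increasing affine changes of $z$, under which $\lambda\,dz$ is invariant.

### 2.3 Solutions away from the exceptional points

We shall argue by compactness. A *window* is a sequence of ensembles of type $(r,d)$, each written in an increasing affine coordinate, such that $\operatorname{dist}(0,S)\to\infty$. The index of the sequence is suppressed, and $N$ may vary arbitrarily.

Limits are taken along a fixed free ultrafilter. Thus bounded sequences converge, and choices from a finite set may be taken constant. In a window, the symbols $O$ and $o$ and convergence of functions are locally uniform on $\mathbb C$ unless a set is specified, and the implied constants may depend on the window. A bound that holds for every sequence of auxiliary parameters is uniform in those parameters, as one sees by choosing nearly the worst one at each index.

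By Lemma 3(i), every listed function satisfies

$$
a(z)=a(0)(1+o(1)). \tag{12}
$$

**Lemma 4.** *In a window there are exponents $\lambda_j\in\mathcal E$, fixed companion matrices $D_j$, and an invertible holomorphic matrix $J$ with entries of bounded complexity, with the following properties. The differences $\omega_{jk}=\lambda_j(0)-\lambda_k(0)$ tend to infinity for $j\ne k$. The substitution $y=J(h,h',\dots,h^{(m-1)})^T$ turns $Lh=0$ into*

$$
y'=\big(\operatorname{diag}_j(\lambda_jI+D_j)+o(1)\big)y, \tag{13}
$$

*and $h$ is the sum of the first entries of the blocks of $y$.*

*Proof.* We use induction on the order, for any operator of Section 2.2, with exponents counted from that operator. We assume that its coefficients are holomorphic and that $a_k/\Lambda^k$ tends to a constant for each $k$, for some sequence $\Lambda\to\infty$. For the original $L$ such a $\Lambda$ exists by Eq. (12). We prove in addition that $J^{\pm1}=O(\Lambda^{2m^2})$, and that each $\lambda_j/\Lambda$ tends to a root of the limiting scaled symbol.

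Write $[L]$ for the companion matrix of $L$. The vector with entries $(\partial-\lambda)^kh$, $0\le k<m$, satisfies the system with matrix $\lambda I+[L^\circ]$. This substitution and its inverse are $O(\Lambda^m)$. At scale $\Lambda$, centring translates the limiting symbol by $\lim\lambda/\Lambda$.

Let $a_k^\circ$ be the coefficients of $L^\circ$, and put $\Omega=\max_k|a_k^\circ(0)|^{1/k}=O(\Lambda)$. If $\Omega$ is bounded, then $[L^\circ]$ tends to a constant matrix by Eq. (12). All the claims then hold with one block. This covers $m=1$.

Suppose that $\Omega\to\infty$, and write all operators as monic polynomials in $\delta=\partial/\Omega$. By Eq. (12) the symbol of $L^\circ$ tends to a polynomial with constant coefficients. Its roots sum to zero and are not all zero, so it has a factorization into two coprime nonconstant factors. Grouping the nearby roots gives a holomorphic factorization $\pi_1\pi_2$ of the actual symbol that tends to this one.

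In these units $\mathcal R_0'(p^0)^{-1}=O(1)$, and every term of $\mathcal R-\mathcal R_0$ contains a factor $1/\Omega$. Equation (11) and Cauchy's estimates give, by induction on $k$,

$$
p^k-p^0=O(\Omega^{-1}),\qquad \mathcal R(p^k)=O(\Omega^{-k-1}).
$$

For $a=1,2$, let $X_a$ be the matrix whose rows are the remainders of $1,\delta,\dots,\delta^{m-1}$ on right division by $L_a$. The matrix $\delta X_a+X_a[L_a]-[L^\circ]X_a$ vanishes except for its last row, which is the remainder of $L^\circ$. The square matrix $X=(X_1|X_2)$ tends to a constant matrix, which is invertible by the Chinese remainder theorem. Its first row is $(1,0,\dots,0\,|\,1,0,\dots,0)$. Substitution by $X$ therefore turns $[L^\circ]$ into

$$
\operatorname{diag}([L_1],[L_2])+O(\Omega^{-6m^2}).
$$

Return to $\partial$ in each block, and apply the induction hypothesis to $L_1$ and $L_2$ with $\Omega$ in place of $\Lambda$. The error is multiplied by $O(\Omega^{m+4m^2})$, so it still tends to zero. The bound on $J^{\pm1}$ holds because $2(m-1)^2+2m\le2m^2$.

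The resulting exponents are $\lambda+\Omega(\xi+o(1))$, where $\xi$ is a root of $\lim\pi_1$ or of $\lim\pi_2$. This gives the claim about $\lambda_j/\Lambda$. It also shows that exponents from different factors differ by a quantity of order $\Omega$. ∎

Put $\phi_j(z)=\int_0^z\lambda_j$, $E=\operatorname{diag}(e^{\phi_j}I)$ and $D=\operatorname{diag}(D_j)$. The solutions of Eq. (13) are

$$
y=U(z)E(z)c,\qquad U(z)\to e^{zD}, \tag{14}
$$

with constant vectors $c$. This follows by Levinson's method [24]. Removing the factor $e^{zD}$ leaves the system with matrix $\operatorname{diag}(\lambda_jI)+F$, where $F=o(1)$. Fix a large square about $0$ with no side parallel to any line $\operatorname{Re}(\hat\omega_{kj}z)=0$, where $\hat\omega_{kj}=\lim\omega_{kj}/|\omega_{kj}|$. For a unit vector $v^0$ in block $j$, we seek a solution $e^{\phi_j}v$ whose blocks satisfy

$$
v_k(z)=v^0_k+\int_{z_k}^z\exp\Big(\int_t^z(\lambda_k-\lambda_j)\Big)(Fv)_k(t)\,dt .
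$$

Take $z_j=0$. For $k\ne j$, take for $z_k$ the vertex that maximizes $\operatorname{Re}(\hat\omega_{kj}z)$. By Eq. (12) the exponentials have modulus at most $1$ along straight segments from $z_k$. The equation is thus a contraction on bounded holomorphic vectors, and $v=v^0+o(1)$. Letting the square grow sufficiently slowly proves Eq. (14).

Let $c_j$ be the blocks of $c$. The first-row entries of $e^{zD_j}$ are linearly independent, since $D_j$ is a companion matrix. Hence every sequence of nonzero solutions of $Lh=0$ has the form

$$
h=\sum_j|c_j|\,e^{\phi_j}b_j, \tag{15}
$$

where each $b_j$ tends to a nonzero entire function. Terms with $c_j=0$ are omitted. We measure the terms by

$$
\mu_j=\log|c_j|+\operatorname{Re}\phi_j,\qquad \mu=\mu[h]=\max_j\mu_j .
$$

Clearly $\log|h|\le\mu+O(1)$. The next lemma says that the terms cannot cancel along a whole segment.

**Lemma 5.** *Let $I$ be a fixed real interval and $\eta$ a bounded real sequence. Then $\log|h|\ge\mu-O(1)$ at some point of $I+\mathrm i\eta$.*

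*Proof.* The derivative of $x\mapsto(\mu_j-\mu_k)(x+\mathrm i\eta)$ extends to a holomorphic function of bounded complexity. By Lemma 3(ii), the difference either converges together with its derivatives, or is an unbounded multiple of a function tending to a nonzero entire function. Shrink $I$ so that each difference converges or tends uniformly to $+\infty$ or $-\infty$.

Choose $k$ with $\mu=\mu_k+O(1)$ on the segment. There

$$
he^{-\mu_k}=\sum_j\beta_j(x)\,e^{\mathrm i\operatorname{Im}\phi_j}+o(1),
$$

where the sum is over those $j$ for which $\mu_j-\mu_k$ converges. The $\beta_j$ are fixed analytic functions, and $\beta_k\not\equiv0$.

For distinct $j,l$ in the sum, $\operatorname{Re}(\lambda_j-\lambda_l)$ is bounded on the segment. By Eq. (12), the phase difference then has first derivative $\pm|\omega_{jl}|(1+o(1))$ and second derivative $o(|\omega_{jl}|)$. Integration by parts removes the cross terms, so $\int_I|h|^2e^{-2\mu_k}\to\sum_j\int_I|\beta_j|^2>0$. ∎

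Applying Eq. (15) to each component of a vector solution need not split it into solutions of the system. We need such a splitting, in a basis that will depend on the window.

**Lemma 6.** *Let $f$ solve $f'=Af$ in any basis, which may vary along the sequence. Then $f$ is a sum of $r+1$ solutions of this system, each of the form $\kappa e^{\phi_j}a(z)$. Here $\kappa$ is a number, $a=O(1)$ is a holomorphic vector, and $\log|\kappa e^{\phi_j}|\le\max_k\mu[f_k]$.*

*Proof.* Stack the vectors $y$ belonging to the components of a solution $f$. The system expresses the derivatives of $f$ through $f$. So the stacked vector equals $\mathcal Jf$, where $\mathcal J$ is a holomorphic rectangular matrix of full rank with entries of bounded complexity. For a fundamental matrix $\Psi$, Eq. (14) gives

$$
\mathcal J\Psi=\mathbf U\mathbf E\mathbf C .
$$

Here $\mathbf U$ and $\mathbf E$ are direct sums of copies of $U$ and $E$, and $\mathbf C$ is constant in $z$. Let $\|\cdot\|$ denote the largest modulus of a maximal minor. Since $\mathbf U^{\pm1}=O(1)$, the Cauchy–Binet formula gives $\|\mathbf E\mathbf C\|\asymp\|\mathcal J\|\,|\det\Psi|$.

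Let $z_0$ maximize $\|\mathcal J\|$ on the closed unit disc. Let $\mathcal I$ be the set of rows that gives the largest minor of $\mathbf E(z_0)\mathbf C$. Choose $\Psi$ so that these rows of $\mathbf C$ form the identity matrix, and let $\mathbf E_{\mathcal I}$ be the corresponding square part of $\mathbf E$. The function

$$
\log\|\mathcal J(z_0)\|+\log|\det\Psi(z)|-\log|\det\mathbf E_{\mathcal I}(z)|
$$

is harmonic and is $O(1)$ at $z_0$. It is locally bounded below, because $|\det\mathbf E_{\mathcal I}|\le\|\mathbf E\mathbf C\|$ and $\|\mathcal J\|=O(\|\mathcal J(z_0)\|)$ by Lemma 3(ii). By Harnack's inequality it is $O(1)$.

It follows that $\|\mathbf E\mathbf C\mathbf E_{\mathcal I}^{-1}\|=O(1)$. This matrix contains the identity, so its other entries are maximal minors up to sign, and they are $O(1)$. Each component $h$ is a sum of entries of its vector $y$, so $\Psi\mathbf E_{\mathcal I}^{-1}=O(1)$.

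Finally, expand $f$ in the columns of $\Psi$. The coefficients are the entries with indices in $\mathcal I$ of the stacked vector $c$ of $f$. This gives the bound on $\kappa$. ∎

### 2.4 Solutions without zeros

Let $\mathbb H_T=\{|z|\le T,\ \operatorname{Im}z\ge0\}$. Absence of zeros selects one exponent, and that exponent controls all the terms down to the real axis.

**Lemma 7.** *In a window, let $h$ solve $Lh=0$ and have no zeros with $\operatorname{Im}z>0$ and $|z|<\operatorname{dist}(0,S)$. Then there is an index, denoted by $0$, such that on every $\mathbb H_T$*

$$
\frac{h'(\mathrm i)}{h(\mathrm i)}=\lambda_0(\mathrm i)+O(1),\qquad 
\mu(z)\le\operatorname{Re}\big(\phi_0(z)-\phi_0(\mathrm i)\big)+\log|h(\mathrm i)|+O(1). \tag{16}
$$

*Proof. Step 1: the open half-plane.* By Eq. (12), each $(\mu_j-\mu_k)/|\omega_{jk}|$ tends to a nonconstant affine function or to $\pm\infty$. So finitely many lines cut $\mathbb H$ into open cells, in each of which one term of Eq. (15) dominates. In such a cell $\log|h|=\mu_j+O(1)$, away from the zeros of $\lim b_j$. Let $0$ be the dominant index of one cell.

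We use the following observation. Let $j\ne0$, and take a compact subset of $\mathbb H$. By moving in the limiting direction of the gradient of $\mu_j-\mu_0$, one finds a fixed point in a cell where this function exceeds all its values on the compact set. The same holds for $\mathbb H_T$, unless that direction is straight down.

Suppose that other dominant indices exist, and let $\Lambda$ be the largest $|\omega_{j0}|$ among them. At any fixed point of a cell, $\mu-\mu_0\le O(\Lambda)$. By the observation this holds locally uniformly in $\mathbb H$. The harmonic functions $(\log|h|-\mu_0)/\Lambda$ are thus locally bounded above, and they tend to zero on a disc in the cell of index $0$. By Harnack's inequality and unique continuation they tend to zero throughout $\mathbb H$. But in the cell of an index that attains $\Lambda$, their gradients have length tending to $1$. This is a contradiction.

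So $0$ is the only dominant index, and $\mu_j-\mu_0\to-\infty$ locally uniformly in $\mathbb H$ for $j\ne0$. Hence $he^{-\phi_0}/|c_0|$ converges in $\mathbb H$, and its limit has no zeros by Hurwitz's theorem. This proves the first part of Eq. (16). For the second it remains to show that $\mu\le\mu_0+O(1)$ on $\mathbb H_T$.

*Step 2: smaller heights.* For bounded real $x$ and $0<\eta\le1$, the change of variable $z\mapsto x+\eta z$ gives another window. Step 1 applied to it yields a constant $C$ such that

$$
\min_{\lambda\in\mathcal E}|h'/h-\lambda|(x+\mathrm i\eta)\le C/\eta,
$$

uniformly for $x$ in a bounded interval and $0<\eta\le1$.

Put $t(\eta)=|h'/h-\lambda_0|(x+\mathrm i\eta)$, and enlarge $C$ so that $t(1)\le C$. By Eq. (12), any value $t(\eta)\ge4C/\eta$ lies within a factor $2$ of one of the numbers $|\lambda(0)-\lambda_0(0)|$, $\lambda\in\mathcal E$. If $t(\eta)>4\cdot5^{|\mathcal E|}C/\eta$, then on $[\eta,1]$ the continuous function $t$ takes all the values $4\cdot5^kC/\eta$ with $0\le k\le|\mathcal E|$. Two of them would lie within a factor $2$ of the same number, which is impossible. Therefore

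$$
|h'/h-\lambda_0|(x+\mathrm i\eta)=O(1/\eta). \tag{17}
$$

*Step 3: the real axis.* By the observation in Step 1, only indices whose gradient points straight down in the limit need attention. For these, Eq. (12) gives

$$
(\mu_j-\mu_0)(x+\mathrm i\eta)=\theta_j(x)-|\omega_{j0}|\,\eta\,(1+o(1)),
$$

where $\theta_j$ is the restriction of $\mu_j-\mu_0$ to the real axis. The function $2\theta_j'$ is listed. So $\theta_j$ is either bounded, or an unbounded positive multiple of a function tending to a nonzero affine function.

Suppose that some $\theta_j$ is not bounded above on $[-T,T]$. Its affine limit is then positive somewhere. Choose such a point $x_0$ at which none of the nonzero affine limits vanishes, and a small interval $I$ about $x_0$. Each $\theta_j$ is then either bounded above on $I$, or satisfies

$$
\theta_j(x_0)\to+\infty,\qquad |\theta_j/\theta_j(x_0)-1|\le\tfrac14\ \text{ on } I .
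$$

The second case occurs. Let $\eta$ be the largest of the ratios $\theta_j(x_0)/|\omega_{j0}|$ in that case. By Step 1, $\eta\to0$.

On $I+2\mathrm i\eta$ we have $\mu\le\mu_0+O(1)$, so $\log|h|-\mu_0$ is bounded above. On $I+\mathrm i\eta/2$ we have $\mu-\mu_0\to+\infty$ uniformly, so by Lemma 5 $\log|h|-\mu_0\to+\infty$ at some point. But Eq. (17) shows that $\log|h|-\mu_0$ changes by $O(1)$ between these two heights. This contradiction completes the proof. ∎

## 3. Local eigenvalue correlations

Write $\ell(x)=\operatorname{dist}(x,S)$. The product $\rho(x)\ell(x)$ is the distance from $x$ to the exceptional set, measured in local level spacings. The effective equation leads to three statements, which are proved in the three subsections below.

**Theorem 1.** *For all $r,d$ there are $C,c>0$ with the following property. Every ensemble of type $(r,d)$ has a nonempty set $S\subset\mathbb R$ of at most $C$ points and a set $\mathcal E$ of at most $C$ algebraic functions of complexity at most $C$. For each real $x_0\notin S$, with $\ell=\ell(x_0)$, there is $\lambda\in\mathcal E$, holomorphic in $|z-x_0|<\ell$, such that*

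$$
\Big|R(z,\zeta)\exp\Big(-\int_\zeta^z\lambda\Big)-1\Big|\le C\,\frac{|z-\zeta|}{\ell} \tag{18}
$$

*for $z,\zeta$ in the closed upper half-disc of radius $c\ell$ about $x_0$.*

*Equation (4) holds for $x,y\in[x_0-c\ell,x_0+c\ell]$, with $\nu=-\operatorname{Im}\lambda/\pi$ and $\gamma'=\operatorname{Re}\lambda$. Moreover, for every $k$ and $b$ there is $C'=C'(r,d,k,b)$ such that, with $\rho=\rho(x_0)$,*

$$
\left|\rho^{-k}\rho_k\Big(x_0+\frac{s_1}\rho,\dots,x_0+\frac{s_k}\rho\Big)-\det\Big[\frac{\sin\pi(s_j-s_l)}{\pi(s_j-s_l)}\Big]_{j,l\le k}\right|\le\frac{C'}{\rho\ell} \tag{19}
$$

*whenever all $|s_j|\le b$ and $\rho\ell\ge C'$.*

The theorem remains true if boundedly many points are added to $S$. For $0<\varepsilon\le1$ let

$$
\mathcal B_\varepsilon=\{x:\rho(x)\ell(x)\le1/\varepsilon\}.
$$

For $\varepsilon\le1/C'$, the error in Eq. (19) is at most $C'\varepsilon$ outside this set.

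**Theorem 2.** *For an ensemble of type $(r,d)$ with $N\ge2$,*

$$
\int\min(\rho,1/\ell)\,dx\le C\log N,\qquad \int_{\mathcal B_\varepsilon}\rho\,dx\le\frac{C\log N}{\varepsilon}. \tag{20}
$$

**Theorem 3.** *For an ensemble of type $(1,d)$, put $\mathcal D=\frac14(\operatorname{tr}A)^2-\det A$. The set $S$ can be chosen so that Eq. (4) holds with*

$$
\nu(x)=\frac1\pi\sqrt{\max(-\mathcal D(x),0)}, \tag{21}
$$

*and so that $\int_{\mathcal B_\varepsilon}\rho\,dx\le C/\varepsilon$, where $C$ depends only on $d$.*

### 3.1 The sine law at finite $N$

We prove Theorem 1 with $S$ and $\mathcal E$ from Section 2.2. Suppose that no constants work in Eq. (18). For each integer $n\ge2$ choose a counterexample with $c=1/n$ and $C=n^2$, and scale it so that $x_0=0$ and $\ell=n$. This is a window. We reach a contradiction by finding an exponent $\lambda_0$ for which

$$
u(z,\zeta):=R(z,\zeta)\,e^{\phi_0(\zeta)-\phi_0(z)}=1+O(|z-\zeta|),\qquad z,\zeta\in\mathbb H_1. \tag{22}
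$$

*Choice of the exponent.* By Lemma 1, Lemma 7 applies to $R(\cdot,\zeta)$ for every sequence $\zeta\in\mathbb H$. Thus $\partial_z\log R(\mathrm i,\zeta)$ lies within $O(1)$ of one of the numbers $\lambda_j(\mathrm i)$, uniformly in $\zeta$. It is continuous in $\zeta$, and the distances between these numbers tend to infinity. So the index is the same for all $\zeta\in\mathbb H$. Call it $0$.

Lemma 7 also applies to $R(\mathrm i,\cdot)$, with some index $0'$. Since $R(z,z)=1$, the two logarithmic derivatives of $R$ at $(\mathrm i,\mathrm i)$ are opposite. Hence $\lambda_0+\lambda_{0'}$ is $O(1)$ at $\mathrm i$, and so locally uniformly by Eq. (12). Using Eq. (16) first in $\zeta$ and then in $z$, we obtain

$$
\mu\big[R(\cdot,\zeta)e^{\phi_0(\zeta)}\big]\le\operatorname{Re}\phi_0+O(1)\quad\text{on }\mathbb H_{10}, \tag{23}
$$

uniformly for $\zeta$ in the interior of $\mathbb H_{10}$.

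*Choice of the basis.* Put $\tilde g=e^{\phi_0}g$. Choose interior points $\zeta_a$ of $\mathbb H_{10}$ so that the vectors $v_a=\tilde g(\zeta_a)$ form a basis of the span of $\tilde g(\mathbb H_{10})$, with at least half the largest possible volume. Complete them to a basis of $\mathbb C^{r+1}$. By Cramer's rule the coordinates of $\tilde g$ in this basis have modulus at most $2$ on $\mathbb H_{10}$.

The dual coordinates of $f$ are $v_a^Tf$. For the chosen points they equal $R(\cdot,\zeta_a)e^{\phi_0(\zeta_a)}$, so they satisfy Eq. (23). The remaining ones satisfy the same bound if the added vectors are short enough. Working in these coordinates, we get from Lemma 6

$$
f=e^{\phi_0}\sum_\alpha e_\alpha(z)\,a_\alpha(z).
$$

Here each term $e^{\phi_0}e_\alpha a_\alpha$ solves the system and $a_\alpha=O(1)$. The function $e_\alpha$ is a constant multiple of some $e^{\phi_j-\phi_0}$, and it is $O(1)$ on $\mathbb H_{10}$. Zero terms are omitted.

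*Conserved quantities.* The two systems in Eq. (9) are dual, so

$$
I_\alpha=e_\alpha(\zeta)\,\tilde g(\zeta)^Ta_\alpha(\zeta)
$$

does not depend on $\zeta$. Also $\sum_\alpha I_\alpha=R(\zeta,\zeta)=1$. Cauchy's estimate gives $a_\alpha(z)-a_\alpha(\zeta)=O(|z-\zeta|)$. Hence, on $\mathbb H_1$,

$$
u(z,\zeta)-1=\sum_\alpha I_\alpha\Big(\frac{e_\alpha(z)}{e_\alpha(\zeta)}-1\Big)+O(|z-\zeta|).
$$

Terms with $j=0$ vanish. For $j\ne0$ put $\omega=|\omega_{j0}|$. By Eq. (12) the bracket has modulus at most $2\omega e^{4\omega}|z-\zeta|$. On $\mathbb H_{10}$ the function $\log|e_\alpha|$ is bounded above and varies by at least $5\omega$. Evaluating $I_\alpha$ where $|e_\alpha|$ is smallest gives $I_\alpha=O(e^{-5\omega})$. This proves Eq. (22), and with it Eq. (18).

*The kernel.* The weights are real analytic away from the zeros of $\sigma$, by Eq. (2). For real $x$ and $y\notin S$, Eq. (6) therefore gives

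$$
K(x,y)=\frac{\operatorname{Im}R(x,y)}{\pi(y-x)}.
$$

Inserting Eq. (18) yields Eq. (4). On the diagonal, $\rho=\nu+O(1/\ell)$.

Since $\lambda-\lambda^*$ is listed, Lemma 3(i) gives $|\nu'|\le C|\nu|/\ell$. If $\rho(x_0)\ell$ is large enough in terms of $b$, then $|\nu(t)-\rho(x_0)|\le C(1+b)/\ell$ for $|t-x_0|\le b/\rho(x_0)$. On this interval we may replace $\nu$ by $\rho(x_0)$ in Eq. (4), at the cost of an error $C(1+b)/\ell$. Taking determinants proves Eq. (19). ∎

The order $1/\ell$ cannot be improved, even for the Gaussian ensemble. In the soft-edge variable $s$ its density tends to the Airy density, whose standard expansion as $s\to-\infty$ is

$$
\frac{\sqrt{|s|}}\pi-\frac{\cos(\frac43|s|^{3/2})}{4\pi|s|}+o(|s|^{-1}).
$$

For any sets $S$ of bounded size, pass to a subsequence along which they converge in this variable. Then $\ell\ge|s|/2$ in the limit, for large $|s|$. An algebraic function of bounded complexity crosses $\sqrt{|s|}/\pi$ a bounded number of times, unless the two coincide, so it cannot follow the oscillating term. An error of order $1/\ell$ thus persists as $\rho\ell\to\infty$.

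### 3.2 The number of exceptional levels

We prove Theorem 2. On $\mathcal B_\varepsilon$ we have $\rho\le\varepsilon^{-1}\min(\rho,1/\ell)$, so the second bound follows from the first. Since $S$ has bounded size, it suffices to bound $\int\min(\rho,1/|x-s|)\,dx$ for one real point $s$. We take $s=0$.

Clear the denominators in $L$. Then $Lz^k=\sum_{|j|\le q}\chi_j(k)z^{k+j}$, where $q$ is bounded and the $\chi_j$ are polynomials of degree at most $q$, not all zero. Put $M_j=\max_{[0,N]}|\chi_j|$. Let $\mathcal I$ be the set of integers in $[0,N]$ at distance less than $1$ from a root of some nonzero $\chi_j$. It has bounded size. Factoring $\chi_j$ shows that

$$
|\chi_j(k)|\ge M_j(N+1)^{-q}\qquad(k\in\{0,\dots,N\}\setminus\mathcal I).
$$

Call $t>0$ *good* if one of the numbers $M_jt^j$ exceeds each of the others by a factor $20q(N+1)^{q+1}$. In the variable $\log t$, the other values are covered by a bounded number of intervals of length $O(\log N)$. The corresponding values of $|x|$ contribute $O(\log N)$ to the integral.

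Let $h=\sum_{k\le N}h_kz^k$ solve $Lh=0$, so that $\sum_j\chi_j(n-j)h_{n-j}=0$ for all $n$. Let $t$ be good, with dominant index $j_0$. Taking $n=k+j_0$ for each $k\notin\mathcal I$, we get

$$
\sum_{k\notin\mathcal I}|h_k|t^k\le\tfrac1{10}\max_k|h_k|t^k. \tag{24}
$$

We compare $h$ with the increasing function

$$
\Phi(t)=\int\frac{t^2\rho(x)\,dx}{t^2+x^2}=\operatorname{Re}\big(\mathrm it\,G(\mathrm it)\big).
$$

Take an interval of good values $[t_0,e^{\kappa}t_0]$, where $\kappa$ is a large constant, and put $h=R(\cdot,\mathrm it_0)$. Integrating Eq. (8) along the imaginary axis gives

$$
\Big|\frac{d\log|h(\mathrm it)|}{d\log t}-\Phi(t)\Big|\le\frac\kappa4
$$

on this interval.

Two nonzero terms $|h_k|t^k$ are within a factor $10|\mathcal I|$ of each other only on an interval of bounded length in $\log t$. So if $\kappa$ is large enough, there is a subinterval of logarithmic length $1$ on which one term with $k\in\mathcal I$ is at least ten times the sum of the other terms from $\mathcal I$. By Eq. (24), $\log|h(\mathrm it)|$ increases by $k+O(1)$ across it. Consequently $\Phi$ comes within $O(1)$ of $\mathcal I$ somewhere in every good interval of logarithmic length $\kappa$.

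Each of the boundedly many remaining ranges of $t$ can therefore be cut, apart from end pieces of bounded logarithmic length, at points $t_a$ with

$$
e^\kappa\le t_{a+1}/t_a\le e^{3\kappa},\qquad \operatorname{dist}(\Phi(t_a),\mathcal I)=O(1).
$$

Since $\Phi$ is increasing and $\mathcal I$ has bounded size, $\sum_a\min(1,\Phi(t_{a+1})-\Phi(t_a))=O(1)$. On $t_a\le|x|\le t_{a+1}$, the integral of $1/|x|$ is bounded, and the integral of $\rho$ is at most $C(\Phi(t_{a+1})-\Phi(t_a))$. These ranges thus contribute $O(1)$ in total. ∎

### 3.3 One-matrix models and Dyson's density

We prove Theorem 3. Now $A$ has size two. Put $\xi=G-\frac12\operatorname{tr}A$. By Eq. (9), $G=g^TAf$, and $\partial_z\partial_\zeta\log R=G^2-g^TA^2f$ on the diagonal. The Cayley–Hamilton theorem and Eq. (8) give

$$
|\xi(z)^2-\mathcal D(z)|\le\frac1{4(\operatorname{Im}z)^2}. \tag{25}
$$

So $\xi$ is within $1/(2\operatorname{Im}z)$ of one of the two square roots of $\mathcal D$.

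Add to $S$ the real parts of the special points of $\mathcal D$ and of the functions $\lambda-\frac12\operatorname{tr}A\pm\sqrt{\mathcal D}$, $\lambda\in\mathcal E$, omitting those that vanish identically. Equation (18) gives $G=\lambda+O(1/\ell)$ on the half-disc. Hence $\lambda-\frac12\operatorname{tr}A-\sqrt{\mathcal D}=O(1/\ell)$ at $x_0+\mathrm ic\ell$, for one branch of the root. By Lemma 3(i) this holds on the whole half-disc.

We may therefore use $\frac12\operatorname{tr}A+\sqrt{\mathcal D}$ in place of $\lambda$ in Eq. (18). This gives Eq. (21) up to sign. If the sign is negative, then $\rho\ge0$ forces $\nu=O(1/\ell)$, and the sign may be changed. Together with Eq. (25), we also get

$$
\min_\pm\big|\xi(z)\pm\sqrt{\mathcal D(z)}\big|\le\frac C{\operatorname{dist}(z,S)} \tag{26}
$$

on the closed upper half-plane, away from $S$ and the poles of $A$. On the real axis $\operatorname{Im}\xi=-\pi\rho$.

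It remains to bound the mass of the part of $\mathcal B_\varepsilon$ that is nearest to a given point of $S$. Move that point to $0$, so that $\ell(x)=|x|$ on this part. Discard the radii within a large constant factor of the modulus of another point of $S$, a zero of $\mathcal D$, or a pole of $A$. They have bounded total logarithmic length, so they contribute $O(1/\varepsilon)$.

A bounded number of annuli remain. On each, $\operatorname{dist}(z,S)\ge|z|/2$ and

$$
\mathcal D(z)=\kappa z^k(1+e(z)),\qquad |e(z)|\le\tfrac12,
$$

with $\kappa$ real and $k$ an integer. If $\mathcal D\equiv0$ we ignore its zeros and take $\kappa=0$. Put $T=C_1/\varepsilon$, with $C_1$ a large constant, and divide each annulus according to whether $|\kappa||z|^{k+2}\le T^2$. The bounds below are uniform on compact subannuli, so radii $0$ and $\infty$ cause no difficulty.

Where $|\kappa||z|^{k+2}\le T^2$, Eq. (26) gives $\xi=O(T/|z|)$. Cauchy's theorem on the upper half-annulus shows that its two real sides carry mass $O(T)$.

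On the other part, the two roots of $\mathcal D$ are farther apart than twice the error in Eq. (26). By continuity, one branch satisfies $\xi-\sqrt{\mathcal D}=O(1/|z|)$ on the whole upper half-annulus. There are three cases.

* On a real side where $\mathcal D<0$, we have $\rho(x)|x|>1/\varepsilon$. Such a side contributes nothing.
* If $\mathcal D>0$ on both sides, Cauchy's theorem for $\xi-\sqrt{\mathcal D}$ shows that they carry mass $O(1)$.
* If $\mathcal D>0$ on exactly one side, then $k$ is odd. Apply Cauchy's theorem on the quarter-annulus adjacent to that side. The arcs contribute $O(1)$. On the imaginary axis, Eq. (25) gives $|\xi-\sqrt{\mathcal D}|\le C|z|^{-1}(|\kappa||z|^{k+2})^{-1/2}$. Since $k\ne-2$, the integral of this bound is $O(1/T)$. So this side also carries mass $O(1)$.

Summing over the annuli and the points of $S$ proves the theorem. ∎

For $w=e^{-V}$ on the whole line, $A$ is polynomial and $\operatorname{tr}A=V'$. Equation (25) at infinity shows that $\det A$ is the polynomial part of $V'G$. Thus

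$$
-\mathcal D(x)=\int\frac{V'(x)-V'(t)}{x-t}\,\rho(t)\,dt-\frac{V'(x)^2}4 .
$$

Equation (21) is then the classical formula for Dyson's density, evaluated with the first $\deg V-2$ moments of the true mean density.

## 4. Concluding remarks

For ensembles of type $(r,d)$, the two principles proposed in Ref. [1] hold at finite $N$ away from a bounded set of points. One algebraic density determines the local kernel, up to conjugation and an error $C/\ell$. After unfolding, the correlations are independent of the couplings up to an error $C'/(\rho\ell)$. No equilibrium problem has to be solved, and no bound on recurrence coefficients is needed.

Because the constants are uniform, Theorem 1 applies throughout every double scaling regime, whether or not its limiting kernel is known. In the usual scaling it gives the rate $1/N$ wherever the mean density is of order $N$ and the distance to $S$ is of order one.

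The theorems do not describe the levels closest to $S$, where Bessel, Airy and Painlevé kernels occur. The set $S$ depends on $N$ and may contain points where nothing singular happens. The constants come from compactness and are not explicit. Finally, we do not know whether the factor $\log N$ in the second bound of Eq. (20) is needed when $r\ge2$.

## References

[1] E. Kanzieper and V. Freilikher, *Random matrix models with log-singular level confinement: method of fictitious fermions*, cond-mat/9704149.

[2] A. B. J. Kuijlaars, Contemp. Math. **507**, 155 (2010).

[3] P. M. Bleher and A. B. J. Kuijlaars, Int. Math. Res. Not. **2004**, 109.

[4] A. B. J. Kuijlaars and K. T.-R. McLaughlin, J. Comput. Appl. Math. **178**, 313 (2005).

[5] L. Pastur and M. Shcherbina, J. Stat. Phys. **86**, 109 (1997).

[6] P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides and X. Zhou, Comm. Pure Appl. Math. **52**, 1335 (1999).

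[7] P. Bleher and A. Its, Ann. of Math. **150**, 185 (1999).

[8] A. B. J. Kuijlaars and M. Vanlessen, Comm. Math. Phys. **243**, 163 (2003).

[9] T. Claeys and M. Vanlessen, Comm. Math. Phys. **273**, 499 (2007).

[10] D. Dai, J.-H. Du and C. Lu, arXiv:2609.26412.

[11] M. R. Atkin, arXiv:1504.04539.

[12] B. Eichinger, M. Lukić and H. Woracek, arXiv:2409.18045.

[13] T. Kriecherbauer, K. Schubert, K. Schüler and M. Venker, Markov Process. Related Fields **21**, 639 (2015).

[14] P. Bleher, S. Delvaux and A. B. J. Kuijlaars, Comm. Pure Appl. Math. **64**, 116 (2011).

[15] M. Duits, A. B. J. Kuijlaars and M. Y. Mo, Mem. Amer. Math. Soc. **217**, no. 1022 (2012).

[16] A. Martínez-Finkelshtein and G. L. F. Silva, arXiv:1907.08108.

[17] A. Borodin, G. Olshanski and E. Strahov, Adv. Appl. Math. **37**, 209 (2006).

[18] S. Delvaux, arXiv:0907.0156.

[19] W. Van Assche, J. S. Geronimo and A. B. J. Kuijlaars, in *Special Functions 2000* (Kluwer, 2001), p. 23.

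[20] M. Bertola, B. Eynard and J. Harnad, Comm. Math. Phys. **229**, 73 (2002).

[21] W. K. Hayman, *Multivalent Functions*, 2nd ed. (Cambridge University Press, 1994).

[22] N. Roytvarf and Y. Yomdin, Ann. Inst. Fourier **47**, 825 (1997).

[23] W. Wasow, *Linear Turning Point Theory* (Springer, 1985).

[24] N. Levinson, Duke Math. J. **15**, 111 (1948).
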